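# On the Universality of the Gaussian Mechanism under Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax theory under zero-concentrated differential privacy (zCDP) optimizes over a class of estimators that is specified only by divergence inequalities. We describe what this class contains. Our main theorem says that every zCDP estimator can be reproduced, up to a small total variation error, by adaptively asking real-valued queries of sensitivity one and adding Gaussian noise to the answers. At the usual privacy level $\rho\asymp1/\ln n$, the sample size grows by a factor $O(\ln^{3/2}n)$, whatever the model, the loss and the dimension. At that level, zCDP, Gaussian differential privacy and composition of pure mechanisms therefore have the same statistical power up to logarithms. The theorem also supplies a form of amplification by subsampling for zCDP. We then give a converse to the counting argument behind private Fano inequalities: with similar losses, a problem is solvable under zCDP exactly when it is solved by a random non-private rule that takes at most $e^{\rho r^2}$ values on each Hamming ball of radius $r$. For hypothesis testing, this equivalence holds up to constants for every $\rho\le1$. The proofs use a coupling of all the output distributions of a mechanism at once.

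## 1 Introduction

Concentrated differential privacy (Dwork & Rothblum, 2016; Bun & Steinke, 2016) was designed to account for Gaussian noise and for long compositions of private steps. Its definition mentions neither operation, and admits any mechanism whose Rényi divergences are small enough. A minimax lower bound must hold against all of these mechanisms, whereas upper bounds usually draw on a few familiar ones. When the two do not meet, it is unclear whether the lower bound is weak or a different kind of mechanism is missing.

Two lines of work bear on this question. The first develops general lower bounds. Bun & Steinke (2016) extended packing arguments to zCDP. Acharya et al. (2021) proved private versions of the inequalities of Le Cam, Fano and Assouad. Lalanne et al. (2023), whose article is our starting point, derived Le Cam and Fano inequalities for several privacy notions, including zCDP, from a coupling of all the hypotheses. These results are necessary conditions, and do not describe the estimators that remain available.

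The second line studies the reach of particular mechanisms. Every pure private mechanism is an exponential mechanism (McSherry & Talwar, 2007), and Błasiok et al. (2019) point out that no counterpart tailored to zCDP is known. Steinke (2025) asked whether Gaussian noise on low-sensitivity queries can match the exponential mechanism on one task, private selection. Leeman & Manurangsi (2025) showed that it can, up to doubly logarithmic factors.

We answer the corresponding question for all statistical tasks at once. The reduction is information-theoretic: the queries depend on the mechanism being reproduced, and we make no claim about their computational cost.

### 1.1 Private Mechanisms and Gaussian Protocols

Records belong to a countable set $\mathcal X$, and outputs to a standard Borel space $\mathcal Y$. Countability serves only to avoid measurability questions. We write $d$ for the Hamming distance between datasets. A mechanism $\mathfrak M$ is **$\rho$-zCDP** if
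$$d(x,x')\le1\implies \mathrm D_\alpha(\mathfrak M(x)\,\|\,\mathfrak M(x'))\le\rho\alpha\quad\text{for all }\alpha>1 .$$
It is **$(\epsilon,\delta)$-DP** if $\mathbb P(\mathfrak M(x)\in E)\le e^\epsilon\,\mathbb P(\mathfrak M(x')\in E)+\delta$ for the same pairs and all events $E$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Throughout, $\beta\in(0,1/4]$.

**Definition 1 (Gaussian protocol).** A Gaussian protocol accesses a dataset $X$ only through finitely many answers
$$g_k(X)+\mathcal N(0,\sigma_k^2),$$
where each $g_k$ is real-valued and 1-Lipschitz for $d$. The query $g_k$ may depend on earlier answers and on data-independent randomness. The variances are fixed in advance, and the *budget* is $\sum_k1/(2\sigma_k^2)$. A *round* is a batch of queries chosen together.

A protocol of budget $\rho$ is $\rho$-zCDP. It also satisfies $\sqrt{2\rho}$-Gaussian differential privacy (GDP). We say that one mechanism **$\beta$-simulates** another if their output laws are within total variation distance $\beta$ on every dataset.

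For $\mathfrak M$ defined on $\mathcal X^n$ and an integer $T\ge1$, let $\mathfrak M^{[T]}$ be the following mechanism on $N=nT$ records. It splits them into $n$ fixed groups of size $T$, picks one record uniformly from each group, and runs $\mathfrak M$. For every distribution $p$, the output of $\mathfrak M^{[T]}$ under $p^{\otimes N}$ has the same law as the output of $\mathfrak M$ under $p^{\otimes n}$. We set
$$\ell:=\ln(N/\beta).$$

### 1.2 A First Example

Suppose that all $n$ records equal an unknown string of $m$ bits. For each position, count the records that have a one there. This query is 1-Lipschitz and equals $0$ or $n$. With noise of variance $n^2/(8\ln(m/\beta))$, all the bits are read correctly with probability at least $1-\beta$. The budget is $4m\ln(m/\beta)/n^2$, close to the $cm/n^2$ that Fano's method requires.

The example shows that a bit protected by a Hamming margin $r$ costs about $1/r^2$. A general estimator offers neither a determined answer nor a margin. We will create both by a coupling, and then enlarge the margin by revealing hash bits of the answer.

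### 1.3 From Fano's Method to Sparse Rules

A *rule* is a deterministic map from datasets to $\mathcal Y\cup\{\perp\}$, where $\perp$ means abstention.

**Definition 2 (Sparse rule).** A rule is $\kappa$-sparse if, for every $r\ge0$, it takes at most $e^{\kappa r^2}$ values other than $\perp$ on every Hamming ball of radius $r$.

The packing argument for zCDP can be phrased as follows.

**Lemma 1.** *Let $\mathfrak M$ be $\rho$-zCDP with finitely many outputs. Put $f(x)=i$ if $\mathbb P(\mathfrak M(x)=i)\ge2/3$, and $f(x)=\perp$ if there is no such $i$. Then $f$ is $13\rho$-sparse. Under any distribution of the dataset, $\mathbb P(f\ne i)\le3\,\mathbb P(\mathfrak M\ne i)$ for every $i$.*

*Proof.* The last claim is Markov's inequality. For the first, the binary KL divergence satisfies
$$\mathrm{kl}(u\,\|\,v)\ge\tfrac1{13}\ln m\qquad\text{if } u\ge\tfrac23,\ v\le\tfrac1m\text{ and }m\ge2\text{ is an integer}.\tag{1}$$
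Indeed, the left side exceeds $0.056$ when $m=2$, and exceeds $\frac23\ln m-0.637$ when $m\geq3$.

Suppose that $f$ takes $m\ge2$ values other than $\perp$ within distance $r$ of $x$. One of them, say $f(x')$, has probability at most $1/m$ under $\mathfrak M(x)$. Group privacy (Fact 2 in Appendix A) gives $\mathrm{KL}(\mathfrak M(x')\|\mathfrak M(x))\le\rho r^2$. Data processing and (1) conclude. ∎

The lemma is empty for a typical estimator, since no output has probability $2/3$. We show that its conclusion nevertheless extends to all mechanisms, and that it has a converse.

### 1.4 Contributions

The theorems below follow from the tools of Sections 2 to 4. Their proofs are assembled in Appendix B.

**Theorem 1 (Universality of Gaussian protocols).** *Let $\mathfrak M$ be $\rho_0$-zCDP on $\mathcal X^n$, with $\rho_0\le1$. For every $T\ge1$, the mechanism $\mathfrak M^{[T]}$ is $\beta$-simulated by a Gaussian protocol with at most $C\ell$ rounds and budget at most*
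$$\rho=\frac{C\,\ell^2\,e^{C\sqrt{\rho_0\ell}}}{T^2}.\tag{2}$$

Consider any i.i.d. model and any loss with values in $[0,1]$. Write $R_n(\mathcal C)$ for the minimax risk with $n$ records over a class $\mathcal C$ of mechanisms. Theorem 1 gives
$$R_{nT}(\rho\text{-zCDP})\le R_{nT}(\text{Gaussian protocols of budget}\le\rho)\le R_n(\rho_0\text{-zCDP})+\beta .$$

**Equivalence of privacy notions.** The level $\rho_0\asymp1/\ln n$ is the one at which zCDP implies $(O(1),n^{-2})$-DP. At that level, with $\beta=1/n$, a factor $T=O(\ln^{3/2}n)$ gives $\rho\le\rho_0$. For constant $\rho_0$, a factor $n^{o(1)}$ suffices. Moreover, by the local central limit theorem, a Gaussian answer is a total variation limit of averages of Laplace answers with $\sum_k\epsilon_k^2$ comparable to its budget. In these regimes, zCDP, GDP and composition of pure mechanisms thus have the same sample complexities up to the stated factors.

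**Amplification.** Subsampling need not improve the zCDP parameter, and this defect motivated truncated CDP (Bun et al., 2018). Theorem 1 shows that the defect can be removed by a perturbation of size $\beta$. When $\rho_0\ell\le1$, the subsampled mechanism is $\beta$-close to one that is $O(\ell^2/T^2)$-zCDP. For constant $\rho_0$, a factor $e^{c\sqrt\ell}$ in (2) is necessary (Proposition 3).

Our second result characterizes zCDP by counting.

**Theorem 2 (Sparse rules characterize zCDP).**

1. *Under the hypotheses of Theorem 1, $\mathfrak M^{[T]}$ is $\beta$-simulated by a random rule, drawn independently of the data, that is almost surely $\kappa$-sparse with*
$$\kappa=\frac{C\,\ell\,e^{C\sqrt{\rho_0\ell}}}{(\beta T)^2}.$$
2. *Conversely, let $f$ be a $\kappa$-sparse rule on $\mathcal X^N$, with $0<\kappa\le1$. There is a $C\kappa\ln^2(1/\beta)$-zCDP mechanism that returns $f(X)$ with probability at least $1-\beta$ whenever $f(X)\ne\perp$. A Gaussian protocol of budget at most $C\kappa\ell^2$ does the same.*

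Lemma 1 and Theorem 2(2) apply directly to the testing problem of Lalanne et al. (2023), including dependent observations. At a fixed confidence level, and up to constants in $\rho$ and in the error probability, a $\rho$-zCDP test exists if and only if a $\rho$-sparse test does. No subsampling is involved. Proposition 2 makes this explicit for product distributions.

The same simulation applies under other privacy hypotheses. Fix a record $x_0$, and let $x^S$ denote $x$ with the records indexed by $S$ replaced by $x_0$.

**Theorem 3 (Other privacy hypotheses).** *Let $\mathfrak M$ be a mechanism on $\mathcal X^n$.*

1. *If $\mathfrak M$ is $(\epsilon,0)$-DP, then $\mathfrak M$ itself is $\beta$-simulated by a Gaussian protocol of budget at most $C\epsilon^2\ln^2(1/\beta)$.*
2. *Suppose that $\mathfrak M$ is $(1,\delta)$-DP with $\delta\le c\beta/(N\ell)$, and that $h:=\ln\min(\#\mathcal X,\#\mathcal Y)$ is finite. Then $\mathfrak M^{[T]}$ is $\beta$-simulated by a Gaussian protocol of budget at most $C(h+\ell)(\ell+\ln(1+h))/T^2$.*
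3. *Let $\mathcal P$ be a set of distributions on $\mathcal X$, and let $\rho_0\le1$. Suppose that for every $p\in\mathcal P$, every $S$ and every $\alpha>1$, the Rényi divergences of order $\alpha$ between the laws of $(x,\mathfrak M(x))$ and $(x,\mathfrak M(x^S))$, with $x\sim p^{\otimes n}$, are at most $\alpha\rho_0(\#S)^2$ in both directions. Then there is a Gaussian protocol of budget at most (2) whose output law under $p^{\otimes N}$ is within $\beta$ of that of $\mathfrak M$ under $p^{\otimes n}$, for every $p\in\mathcal P$.*

Applied to the exponential mechanism, part 1 selects among $k$ candidates with error $O(\ln k/\sqrt\rho)$ at any fixed confidence level. At such a level, this removes the doubly logarithmic factors of Leeman & Manurangsi (2025).

Part 2 bounds the advantage of approximate over concentrated privacy by $\sqrt h$, up to logarithms, for every statistical problem. The example of Section 1.2 attains this gap, since a stability test solves it with $O(\ln(1/\delta))$ records (Thakurta & Smith, 2013).

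Part 3 turns privacy on average over a model into privacy on every dataset. It is a statistical counterpart, for zCDP, of the extension theorem for pure privacy of Borgs et al. (2018).

## 2 From Privacy to an Envelope Condition

Under zCDP, the likelihood ratio between two fixed neighbours is usually moderate. It can still be huge for a neighbour chosen after seeing the output. This section shows that subsampling, followed by the removal of a few outputs, controls all neighbours simultaneously.

The use of subsampling with a union bound over deletions is close to Ghazi et al. (2023). Suprema of likelihoods over nearby datasets also appear in Borgs et al. (2018) and Fitzsimons (2026), where they are used to obtain pure privacy.

Since there are countably many datasets, the output laws of a mechanism have densities with respect to a common probability measure $\mu$.

**Definition 3 (Envelope).** Let $(Q_X)_{X\in\mathcal X^N}$ be probability measures with densities $q_X$. Let $s>0$, $a\ge0$ and $b\ge1$. Measurable sets $G_X\subseteq\mathcal Y$ form an $(s,a,b)$-envelope if the following hold.

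- **(E1)** If $y\in G_{X'}$ and $d(X,X')\le s$, then $q_{X'}(y)\le e^{d(X,X')/s}q_X(y)$.
- **(E2)** For every $X$ and every integer $t\ge1$,
$$\int\sup_{X':\,d(X,X')\le ts}q_{X'}\mathbf 1_{G_{X'}}\,d\mu\le e^{at^2+bt}.$$

The *defect* at $X$ is $\gamma(X):=1-Q_X(G_X)$.

**Lemma 2 (Subsampling creates an envelope).** *Let $\mathfrak M$ be $(\epsilon,\delta)$-DP, let $Q_X$ be the law of $\mathfrak M^{[T]}(X)$, and put $s=T/(4e^\epsilon)$.*

1. *If $h=\ln\min(\#\mathcal X,\#\mathcal Y)$ is finite, there is an $(s,0,h+\ln(3n))$-envelope with defect at most $N\delta$.*
2. *If $\mathrm D_2(\mathfrak M(x)\|\mathfrak M(x^S))\le a(\#S)^2$ for all $x$ and $S$, then for every $\zeta\in(0,1)$ there is an $(s,a,\ln(64n^2/\zeta))$-envelope with defect at most $N\delta+\zeta$.*

*Proof.* Let $p_x$ be the density of $\mathfrak M(x)$. Let $U$ be uniform on $\{1,\dots,T\}^n$, and let $X_U$ be the subsample that it selects. Then $q_X=\mathbb E_U\,p_{X_U}$. When $q_X(y)>0$, the conditional law of $U$ given the output $y$ is
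$$\pi_{X,y}(u)=\frac{T^{-n}p_{X_u}(y)}{q_X(y)} .$$

**No record is likely to have been selected.** Let $Q_X^{i,v}$ be the output law given $U_i=v$, with density $q_X^{i,v}$. Resampling $U_i$ changes at most one selected record, so $Q_X^{i,v}(E)\le e^\epsilon Q_X(E)+\delta$ for all $E$. For the set $B_X^{i,v}=\{q_X^{i,v}>2e^\epsilon q_X\}$, this gives
$$2e^\epsilon Q_X(B_X^{i,v})\le Q_X^{i,v}(B_X^{i,v})\le e^\epsilon Q_X(B_X^{i,v})+\delta .\tag{3}$$
Hence $Q_X(B_X^{i,v})\le\delta$. Let $G^0_X$ be the set $\{q_X>0\}$ with these $N$ sets removed. It has probability at least $1-N\delta$. On $G^0_X$, for all $i$ and $v$,
$$\pi_{X,y}(U_i=v)=\frac{q_X^{i,v}(y)}{Tq_X(y)}\le\frac1{2s}.$$

Fix $y\in G^0_{X'}$ and any dataset $X$. Put $D=d(X_U,X'_U)$. Summing over the records where $X$ and $X'$ differ gives
$$\mathbb E_{\pi_{X',y}}D\le\frac{d(X,X')}{2s}.\tag{4}$$
If $d(X,X')\le s$, then
$$q_X(y)\ge q_{X'}(y)\,\pi_{X',y}(D=0)\ge q_{X'}(y)\Big(1-\frac{d(X,X')}{2s}\Big)\ge q_{X'}(y)\,e^{-d(X,X')/s}.$$
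This proves (E1) for the sets $G^0_X$, and so for any smaller sets. If instead $d(X,X')\le ts$, then (4) yields
$$\pi_{X',y}(D\le t)\ge\tfrac12 .\tag{5}$$

**Finite spaces.** Take $G_X=G_X^0$. When $\mathcal X$ is finite, (5) gives
$$q_{X'}(y)\le2\,\mathbb E_U\sum_{z:\,d(z,X_U)\le t}p_z(y).$$
The right side does not depend on $X'$, and its integral is at most $2(n\,\#\mathcal X)^t$. When $\mathcal Y$ is finite, the integral in (E2) is at most $\#\mathcal Y$. Part 1 follows.

**Concentrated privacy.** Call a pair $(x,y)$ *solid* if
$$p_x(y)\le e^{a(\#S)^2}(8n/\zeta)^{\#S}\,p_{x^S}(y)\quad\text{for all }S .$$
Under $p_x$, the ratio $p_x/p_{x^S}$ has expectation at most $e^{a(\#S)^2}$. By Markov's inequality and a union bound over nonempty $S$,
$$\mathbb P\big((x,\mathfrak M(x))\text{ is not solid}\big)\le\sum_{k\ge1}n^k\Big(\frac{\zeta}{8n}\Big)^k\le\frac\zeta4 .\tag{6}$$
Let $G_X$ consist of the $y\in G_X^0$ for which $(X_U,y)$ is solid with $\pi_{X,y}$-probability at least $3/4$. By (6) and Markov's inequality, the defect is at most $N\delta+\zeta$.

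Now let $y\in G_{X'}$ and $d(X,X')\le ts$. By (5), with $\pi_{X',y}$-probability at least $1/4$, we have both $D\le t$ and $(X'_U,y)$ solid. On that event, let $S$ be the set of coordinates where the two subsamples differ. Then $(X'_U)^S=(X_U)^S$, so
$$q_{X'}(y)\le4e^{at^2}(8n/\zeta)^t\;\mathbb E_U\sum_{\#S\le t}p_{(X_U)^S}(y).$$
Again the right side does not depend on $X'$. The sum has at most $(2n)^t$ terms, and integration proves (E2). ∎

## 3 Simulation via Couplings

This section proves that an envelope is all a Gaussian protocol needs. Given $s,a,b$ and $\eta\in(0,1/4]$, let $J$ be the least positive integer with $2^{J-1}s\ge N$. Put
$$\Lambda=\ln\frac{e(a+b)}\eta,\qquad \mathcal B(s,a,b,\eta)=\frac{aJ(J+\Lambda)+(b+\Lambda)\Lambda}{s^2}.$$

**Theorem 4 (Simulation).** *Suppose that $(Q_X)$ has an $(s,a,b)$-envelope, and let $K=\lceil8\ln(1/\eta)\rceil$. There is a Gaussian protocol with $J+1$ rounds and budget at most $C\mathcal B(s,a,b,\eta)$ whose output law on each $X$ is within total variation distance $5\eta+2K\gamma(X)$ of $Q_X$.*

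### 3.1 Coupling the Outputs

We use the Poisson coupling of Angel & Spinka (2019). Lalanne et al. (2023) apply it to the hypotheses, and we apply it to the outputs of the mechanism. Correlated sampling of outputs has also been used to relate privacy and replicability (Ghazi et al., 2021; Bun et al., 2023).

A *race* is a sequence $(Y_i,\tau_i)_{i\ge1}$, where the $Y_i$ are i.i.d. with law $\mu$, and the $\tau_i$ are the points of an independent unit-rate Poisson process. The arrival time of index $i$ for the dataset $X$ is $A_i(X)=\tau_i/q_X(Y_i)$.

**Fact 1 (Poisson representation; see Li & El Gamal, 2018).** *For each $X$, the ordered finite arrival times $A_{(1)}(X)<A_{(2)}(X)<\cdots$ form a unit-rate Poisson process. The corresponding marks $Y_i$ are i.i.d. with law $Q_X$ and are independent of these times.*

Let $w(X)$ be the index that arrives first, which we call the *winner*. Define the *gap* by $\Delta(X)=\ln(A_{(2)}(X)/A_{(1)}(X))$. Since $A_{(1)}/A_{(2)}$ is uniform on $[0,1]$, the gap is exponential with mean one.

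Fix $\Theta\ge1$. Call $X$ *regular* if its first two marks lie in $G_X$ and $A_{(1)}(X)\le\Theta$. By Fact 1,
$$\mathbb P(X\text{ is not regular})\le2\gamma(X)+e^{-\Theta}.\tag{7}$$
Let $V_t(X)$ be the number of distinct winners of regular datasets within distance $ts$ of $X$.

**Lemma 3 (Stability of the race).** *Assume (E1) and (E2).*

1. *The function $\frac s2\min(\Delta,2)$ is 1-Lipschitz on the regular datasets.*
2. *If $X$ and $X'$ are regular, $d(X,X')\le s$ and $\Delta(X)>2d(X,X')/s$, then $w(X)=w(X')$.*
3. *For every fixed $X$ and integer $t\ge1$, we have $\mathbb E\,V_t(X)\le\Theta e^{at^2+bt}$.*

*Proof.* Let $X,X'$ be regular, and put $u=d(X,X')/s$. The inequality in part 1 is trivial if $u>1$, so assume $u\le1$.

By (E1), the first two indices for $X'$ satisfy $A_i(X)\le e^uA_i(X')$. Therefore $A_{(k)}(X)\le e^uA_{(k)}(X')$ for $k=1,2$. The same holds with $X$ and $X'$ exchanged, so $|\Delta(X)-\Delta(X')|\le2u$. This proves part 1.

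If moreover $\Delta(X)>2u$, then
$$A_{w(X')}(X)\le e^uA_{(1)}(X')\le e^{2u}A_{(1)}(X)<A_{(2)}(X),$$
which proves part 2.

Let $H$ be the integrand in (E2). Every index counted by $V_t(X)$ satisfies $\tau_i\le\Theta H(Y_i)$. The expected number of such indices is $\Theta\int H\,d\mu$, which proves part 3. ∎

### 3.2 Reading the Winner

Braverman & Rao (2011) identify a correlated sample by sending successive hash values, and we do the same. In our setting the hash values have a second effect: they eliminate nearby competitors, which makes the following queries cheaper. Random thinning of candidates to open a gap is also used by Leeman & Manurangsi (2025).

**Lemma 4 (Decoding).** *Let $(D_i)_{i\ge1}$ be subsets of $\mathcal X^N$. There is a Gaussian protocol with $J$ rounds and budget at most $C\mathcal B(s,a,b,\eta)$ that returns $i^*$ with probability at least $1-\eta$ whenever the following hold:*

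- *$X\in D_{i^*}$, and $d(X,D_i)>s/2$ for all $i\ne i^*$;*
- *for every integer $t\ge1$, at most $e^{at^2+bt}$ indices satisfy $d(X,D_i)\le ts$.*

*The number of queries and their variances do not depend on the sets $D_i$.*

*Proof.* Put $r_j=2^{j-1}s$. For $0\le j<J$, put
$$m_j=\Big\lceil\log_2\frac{2^{j+2}e^{a4^j+b2^j}}\eta\Big\rceil,\qquad \sigma_j^2=\frac{r_j^2}{8\ln(2^{j+2}m_j/\eta)} .$$
Start from the candidate set $W_0=\{i:D_i\ne\emptyset\}$. In round $j$, draw $m_j$ independent uniformly random functions $\varphi$ from indices to $\{0,1\}$. For each of them, ask the query
$$g(X)=\min\Big(r_j,\ \inf_{i\in W_j,\ \varphi(i)=0}d(X,D_i)\Big)$$
with variance $\sigma_j^2$. This query is 1-Lipschitz on all of $\mathcal X^N$. Record the bit $0$ if the answer is below $r_j/2$, and $1$ otherwise. Let $W_{j+1}$ be the set of indices in $W_j$ that agree with all the recorded bits. At the end, return an element of $W_J$, or a default value if it is empty.

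We show by induction that, outside a small event, $i^*\in W_j$ and every other $i\in W_j$ has $d(X,D_i)>r_j$. This holds for $j=0$. If it holds for $j$, then each query equals $r_j\varphi(i^*)$. The Gaussian tail bound shows that some bit is misread with probability at most $\eta2^{-j-2}$.

There are at most $e^{a4^j+b2^j}$ competitors within distance $r_{j+1}=2^js$. Each agrees with $i^*$ on all $m_j$ hash functions with probability $2^{-m_j}$. So one of them does with probability at most $\eta2^{-j-2}$. Outside these two events, the property holds for $j+1$. The total failure probability is at most $\eta$, and $r_J\ge N$ forces $W_J=\{i^*\}$.

Finally, $m_j\le C(a4^j+b2^j+\Lambda)$ and $\ln(2^{j+2}m_j/\eta)\le C(j+\Lambda)$. The budget is therefore
$$\sum_{j<J}\frac{m_j}{2\sigma_j^2}\le\frac C{s^2}\sum_{j<J}\big(a+b2^{-j}+\Lambda4^{-j}\big)(j+\Lambda)\le C\mathcal B(s,a,b,\eta).\qquad∎$$

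### 3.3 Proof of Theorem 4

The winner can be read only when the gap is large. We choose a race with a large gap, and this choice does not bias the output because gaps and marks are independent.

**The protocol.** Draw $K$ independent races, and set $\Theta=\ln(K/\eta)$. For race $k$, ask the 1-Lipschitz query
$$g_k(X)=\min\Big(s,\ \inf_{X'\text{ regular in race }k}\big[\tfrac s2\min(\Delta_k(X'),2)+d(X,X')\big]\Big)$$
with variance $s^2/(32\ln(2K/\eta))$. By Lemma 3(1), $g_k$ equals $\frac s2\min(\Delta_k,2)$ on regular datasets. Select the first race whose answer is at least $3s/4$, or race $1$ if there is none.

In the selected race, let $D_i$ be the set of regular datasets with winner $i$. Apply Lemma 4 with $b$ replaced by $b'=b+\ln(2K\Theta/\eta)$. Output the mark of the index that it returns.

**Budget.** The selection costs $16K\ln(2K/\eta)/s^2\le C\Lambda^2/s^2$. Since $b'\le b+C\Lambda$, the total budget is at most $C\mathcal B(s,a,b,\eta)$.

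**Accuracy.** Fix $X$. Let $k^*$ be the race that would be selected, with the same noise, if each $g_k(X)$ were replaced by $\frac s2\min(\Delta_k(X),2)$. This index depends only on the gaps and the noise. By Fact 1, the winning mark $Y^*$ of race $k^*$ has law exactly $Q_X$.

It remains to bound the probability that the output differs from $Y^*$. Consider four events.

- The dataset $X$ is regular in every race. By (7), this fails with probability at most $2K\gamma(X)+\eta$.
- All $K$ noise variables have absolute value below $s/4$. This fails with probability at most $\eta$.
- Some race has gap at least $2$. This fails with probability $(1-e^{-2})^K\le\eta$.
- In every race and for every $t\ge1$, we have $V_t(X)\le2^tK\Theta e^{at^2+bt}/\eta$. By Lemma 3(3) and Markov's inequality, this fails with probability at most $\eta$.

When all four hold, the protocol selects $k^*$, and that race has gap greater than $1$. By Lemma 3(2), every regular dataset within distance $s/2$ of $X$ has the same winner as $X$. We also have $V_t(X)\le e^{at^2+b't}$ for all $t$. Lemma 4 therefore returns the winner, except with probability $\eta$. ∎

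**Discussion: very small privacy budgets.** The scale $s$ in Lemma 2 comes from subsampling, and does not improve when $\rho_0$ falls far below $1/\ell$. To recover the original budget in that regime, Theorem 1 needs $T$ of order $\ell/\sqrt{\rho_0}$. This is polylogarithmic only if $1/\rho_0$ is. Theorem 2 together with Lemma 1 avoids the restriction for tests, and Theorem 3(1) avoids it for pure mechanisms. We do not know whether it can be avoided for all zCDP mechanisms.

## 4 An Exponential Mechanism for Concentrated Privacy

The inverse sensitivity mechanism (Asi & Duchi, 2020) weights an output exponentially in the distance to the datasets that produce it. For zCDP we square this distance, and we give abstention a fixed weight. Abstention then dominates on datasets far from every decision, where the squared distance is highly sensitive.

Let $f$ be $\kappa$-sparse. It has finitely many values $y\ne\perp$, and we write $d_y(X)=d(X,f^{-1}(y))$. Set $\theta=4+\log_2(1/\beta)$ and $\lambda=\theta\kappa$. The mechanism samples proportionally to the weights
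$$\omega_y(X)=e^{-\lambda d_y(X)^2},\qquad \omega_\perp(X)=\beta/2 .$$

**Proposition 1.** *If $0<\kappa\le1$, this mechanism is $C\kappa\ln^2(1/\beta)$-zCDP. It returns $f(X)$ with probability at least $1-\beta$ whenever $f(X)\ne\perp$.*

*Proof.* Sort the distances $d_y(X)$ in increasing order. Sparsity gives $k\le e^{\kappa d_{(k)}^2}$, so the $k$-th weight is at most $k^{-\theta}$. If $f(X)\ne\perp$, its weight is $1$, and all other weights sum to at most
$$\frac\beta2+\sum_{k\ge2}k^{-\theta}\le\frac\beta2+2^{1-\theta}\le\beta .$$
This proves the accuracy claim.

For privacy, fix neighbours $X,X'$, and let $Y$ be the output on $X$. Put $D=d_Y(X)$, with $D=0$ if $Y=\perp$. The total weight is at least $\beta/2$, so
$$\mathbb E\,e^{\lambda D^2/2}\le\frac2\beta\Big(\frac\beta2+\sum_{k\ge1}k^{-\theta/2}\Big)\le1+\frac4\beta .$$
By Jensen's inequality, $\mathbb E\,e^{\lambda D^2/(2u)}\le2$ for $u=\log_2(1+4/\beta)$.

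The variable $\xi=\ln(\omega_Y(X)/\omega_Y(X'))$ satisfies $|\xi|\le\lambda(2D+1)$. Hence $\mathbb E\,e^{\xi^2/v}\le2$ for some
$$v\le C(\lambda u+\lambda^2)\le C\kappa\ln^2(1/\beta).$$
The total weight at $X'$, divided by the total weight at $X$, equals $\mathbb E\,e^{-\xi}$. So the Rényi divergence between the two output laws satisfies
$$(\alpha-1)\mathrm D_\alpha=\ln\mathbb E\,e^{(\alpha-1)\xi}+(\alpha-1)\ln\mathbb E\,e^{-\xi}.$$
Apply Fact 3 to both terms. The contributions of $\mathbb E\xi$ cancel, and the rest is at most $Cv\,\alpha(\alpha-1)$. ∎

## A Notation and Standard Facts

The Rényi divergence is $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_P(dP/dQ)^{\alpha-1}$. We write $\#S$ for cardinality and $\mathrm{TV}$ for total variation distance. An infimum over the empty set is $+\infty$.

**Fact 2 (Bun & Steinke, 2016; Dong et al., 2022).**

1. *A Gaussian protocol of budget $\rho$ is $\rho$-zCDP and $\sqrt{2\rho}$-GDP.*
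2. *If $\mathfrak M$ is $\rho$-zCDP, then $\mathrm D_\alpha(\mathfrak M(x)\|\mathfrak M(x'))\le\alpha\rho\,d(x,x')^2$ for all $\alpha>1$, and $\mathrm{KL}(\mathfrak M(x)\|\mathfrak M(x'))\le\rho\,d(x,x')^2$.*
3. *If $\mathrm D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$, then $P(E)\le e^\epsilon Q(E)+\delta$ for every event $E$ and every $\delta\in(0,1)$, where $\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$.*

**Fact 3 (Vershynin, 2018, Sections 2.5 and 2.6).** *If $\mathbb E\,e^{\xi^2/v}\le2$, then $\ln\mathbb E\,e^{t\xi}\le t\,\mathbb E\xi+Cvt^2$ for all real $t$.*

## B Quantitative Simulation Bounds

Throughout this appendix, $\eta=\beta/10$ and $K=\lceil8\ln(1/\eta)\rceil$. The error in Theorem 4 is then at most $\beta$ whenever the defect is at most $\beta/(4K)$.

**Proof of Theorem 1.** Set $\zeta=\beta/(12K)$ and $\delta=\zeta/N$. By Fact 2, $\mathfrak M$ is $(\epsilon,\delta)$-DP with $\epsilon\le1+C\sqrt{\rho_0\ell}$, and the hypothesis of Lemma 2(2) holds with $a=2\rho_0$. We obtain an envelope with
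$$s\ge cTe^{-C\sqrt{\rho_0\ell}},\qquad a\le2,\qquad b\le C\ell,\qquad\gamma\le2\zeta .\tag{8}$$
Since $N/s=4ne^\epsilon$, both $J$ and $\Lambda$ are at most $C\ell$. Hence $\mathcal B(s,a,b,\eta)\le C\ell^2/s^2$, and Theorem 4 concludes. ∎

**Proof of Theorem 2.** For part 1, take the envelope (8) and a single race, with $\Theta=\ln(1/\eta)$. Define $F(X)=Y_{w(X)}$ if $X$ is regular, $\Delta(X)>\eta$, and
$$V_t(X)\le2^t\Theta e^{at^2+bt}/\eta\quad\text{for all }t\ge1 .$$
Otherwise put $F(X)=\perp$. By (7), the law of the gap and Lemma 3(3), abstention has probability at most $4\zeta+3\eta\le\beta$. Since $Y_{w(X)}$ has law $Q_X$, the rule $F$ $\beta$-simulates $\mathfrak M^{[T]}$.

Suppose that $F$ takes at least two values other than $\perp$ on a ball of radius $r$. Lemma 3(2) forces $r>\eta s/4$. Choose $X$ in the ball with $F(X)\ne\perp$, and put $t=\lceil2r/s\rceil\le6r/(\eta s)$. The number of values on the ball is at most
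$$V_t(X)\le e^{C\ell t^2}\le\exp\big(C\ell r^2/(\eta s)^2\big).$$
With (8), this is the claimed sparsity.

The first assertion of part 2 is Proposition 1. For the second, apply Lemma 4 to the sets $f^{-1}(y)$, $y\ne\perp$, with $s=\kappa^{-1/2}$ and $a=b=1$. Its first condition holds because $e^{\kappa(s/2)^2}<2$, and its second holds by sparsity. ∎

**Proof of Theorem 3.** For part 1, choose versions of the densities that satisfy the pure privacy inequalities everywhere. The sets $G_X=\mathcal Y$ then form a $(1/\epsilon,0,1)$-envelope with zero defect. Theorem 4 applies, and its budget does not depend on $J$ because $a=0$.

For part 2, Lemma 2(1) gives an envelope with $s=T/(4e)$, $a=0$ and $b\le h+C\ell$. Its defect is at most $N\delta\le\beta/(4K)$ when $c$ is small enough. Theorem 4 applies with $\Lambda\le C(\ell+\ln(1+h))$.

For part 3, take $\zeta,\delta,\epsilon,a$ as in the proof of Theorem 1. Define the sets $G_X$ as in Lemma 2(2), with $2\epsilon$ in place of $\epsilon$. Conditions (E1) and (E2) follow from the definition of these sets alone. Privacy was used only to bound the defect, which we now bound on average over $X\sim p^{\otimes N}$.

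The law of $(X,\mathfrak M((X_U)^{\{i\}}))$ is unchanged by conditioning on $U_i=v$. Applying Fact 2(3) twice, through this law, gives
$$\mathbb E\,Q_X^{i,v}(B_X^{i,v})\le e^{2\epsilon}\,\mathbb E\,Q_X(B_X^{i,v})+(1+e^\epsilon)\delta .$$
As in (3), it follows that $\mathbb E\,Q_X(B_X^{i,v})\le2\delta$. The hypothesis with $\alpha=2$ gives (6) on average over $x\sim p^{\otimes n}$. Therefore $\mathbb E\gamma(X)\le2N\delta+\zeta=\beta/(4K)$. The protocol of Theorem 4 does not depend on $p$, and averaging its guarantee over $X$ concludes. ∎

## C Examples

### C.1 Testing Many Product Distributions

Let $p_1,\dots,p_M$ be distinct distributions on $\mathcal X$, with $M\ge2$. Put $\tau_{ij}=\mathrm{TV}(p_i,p_j)$ and
$$\Gamma=\max_i\ \sup_{\tau>0}\ \frac{\sqrt{\ln\#\{j:\tau_{ij}\le\tau\}}}{\tau}.$$

**Proposition 2.** *Let $\rho\le1$. The least sample size $n^*$ at which a $\rho$-zCDP test identifies each $p_i$ with probability at least $9/10$ satisfies*
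$$\frac{c\,\Gamma}{\sqrt\rho}\le n^*\le C\Big(\Gamma^2+\frac\Gamma{\sqrt\rho}\Big).$$

Thus $n^*\asymp\Gamma/\sqrt\rho$ for every family, as soon as $\rho\le\Gamma^{-2}$. The lower bound is a localized form of the Le Cam and Fano bounds of Lalanne et al. (2023). The upper bound shows that localization makes them tight in this regime.

*Proof.* For the lower bound, suppose that $m\ge2$ hypotheses lie within distance $\tau$ of $p_i$. One of them, say $p_j$, is returned with probability at most $1/m$ under $p_i$. Couple the samples from $p_i$ and $p_j$ maximally in each coordinate. Inequality (1), convexity of KL and Fact 2(2) give
$$\tfrac1{13}\ln m\le\rho\,(n^2\tau^2+n\tau).$$
Since $\rho\le1$, this implies $n\tau\ge c\sqrt{(\ln m)/\rho}$.

For the upper bound, choose events $E_{ij}$ with $p_i(E_{ij})-p_j(E_{ij})=\tau_{ij}$, such that $E_{ji}$ is the complement of $E_{ij}$. Let $D_i$ be the set of datasets in which, for every $j\ne i$, the empirical frequency of $E_{ij}$ is at least $p_i(E_{ij})-\tau_{ij}/4$.

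The $k$-th closest hypothesis to $p_i$, counting $p_i$ itself, is at distance at least $\sqrt{\ln k}/\Gamma$. For $n\ge48\Gamma^2$, Hoeffding's inequality gives
$$1-p_i^{\otimes n}(D_i)\le\sum_{j\ne i}e^{-n\tau_{ij}^2/8}\le\sum_{k\ge2}k^{-6}<\tfrac1{20}.$$
Moreover $d(D_i,D_j)\ge n\tau_{ij}/2$. A ball of radius $r$ that meets $D_i$ can therefore meet $D_j$ only if $\tau_{ij}\le4r/n$. So the rule that returns $i$ on $D_i$, and abstains elsewhere, is $16\Gamma^2/n^2$-sparse. Apply Proposition 1 with $\beta=1/20$. ∎

### C.2 Releasing One Record

This example shows two limits on possible improvements of Theorem 1. Let $n\ge2$ and $\mathcal X=\{1,\dots,k\}$, with $k$ even. The mechanism $\mathfrak S$ returns a uniformly chosen record with probability $1/2$, and a uniform element of $\mathcal X$ otherwise.

**Proposition 3.**

1. *If $\ln(1+k/n)\le\sqrt{\ln n}$, then $\mathfrak S$ is $1$-zCDP.*
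2. *If $k=2^n$, then $\mathrm{KL}(\mathfrak S(x)\|\mathfrak S(x'))\le d(x,x')$ for all $x,x'$.*
3. *Suppose that a $\rho$-zCDP mechanism on $N$ records reproduces the output law of $\mathfrak S$ within total variation distance $1/10$, for every i.i.d. source. Then $\sqrt{\ln(7N)}\ge\sqrt{\ln(k/2)}-\sqrt\rho$.*

Take the largest $k$ allowed in part 1. For large $n$, part 3 shows that reducing the privacy parameter from $1$ to $1/100$ requires $N\ge ne^{\sqrt{\ln n}/2}$. So the exponential factor in (2) cannot be removed.

With $k=2^n$, part 3 requires $N\ge e^{cn}$ even for $\rho=1$. The KL form of group privacy, on which the zCDP bounds of Lalanne et al. (2023) rest, can therefore be exponentially weaker than zCDP.

*Proof.* The probability of output $y$ is $P_x(y)=1/(2k)+n_y/(2n)$, where $n_y$ is the count of $y$ in $x$.

For neighbours with different counts, exactly one output has a likelihood ratio $R>1$. It satisfies $R\le1+k/n$, and its probability is $R/(2n(R-1))$. Since $R^{\alpha-1}-1\le(\alpha-1)R^{\alpha-1}(R-1)$, we get
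$$\mathrm D_\alpha\le\min\Big(\frac{R^\alpha}{2n},\ \ln R\Big).$$
The first term is at most $1/2$ when $\alpha\le\sqrt{\ln n}$, and the second is at most $\alpha$ otherwise. This proves part 1.

For arbitrary $x,x'$, the likelihood ratios are at most $1+k$, and $\mathrm{TV}(P_x,P_{x'})\le d(x,x')/(2n)$. The inequality $R\ln R\le(R-1)(1+\ln R)$ for $R\ge1$ gives
$$\mathrm{KL}(P_x\|P_{x'})\le\frac{d(x,x')}{2n}\big(1+\ln(1+k)\big),$$
which proves part 2.

For part 3, choose a uniformly random set $S\subset\mathcal X$ of size $k/2$, and draw the records uniformly from $S$. The output $Z$ of the simulating mechanism lies in $S$ with probability at least $3/4-1/10$. Given the data, an unseen symbol lies in $S$ with probability at most $1/2$. So $Z$ equals one of the records with probability at least $0.15$, and $\mathbb P(Z=X_i)\ge1/(7N)$ for some $i$.

Let $Z'$ be the output after record $i$ is replaced by a fresh draw from $S$. Then $\mathbb P(Z'=X_i)\le2/k$. Data processing for the Rényi divergence gives
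$$\ln\frac k2\le\frac\alpha{\alpha-1}\ln(7N)+\alpha\rho\qquad\text{for all }\alpha>1 .$$
The infimum of the right side is $\big(\sqrt{\ln(7N)}+\sqrt\rho\big)^2$. ∎
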